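# Necessary conditions for Lipschitz differential inclusions of elliptic type, and when their convexification can be removed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize an integral functional over generalized solutions $u:G\to\mathbb R^m$ of the Dirichlet problem for an elliptic inclusion $Lu\in F(u,x)$. Mahmudov showed that an Euler–Lagrange inclusion and a maximum condition are sufficient for optimality when the data are convex. We prove necessary conditions of Fritz John type for nonconvex data that are Lipschitz in $u$, with no constraint qualification. The Lipschitz modulus $k(x)$ of $F$ may be unbounded, provided that it is form-bounded and $-L-k$ satisfies Gårding's inequality. For the Laplacian this inequality is the exact requirement on a form-bounded modulus.

The adjoint inclusion contains a convex hull, which we show cannot be removed for $m\ge2$. For $m=1$ we remove it without assuming directional differentiability, if $G$ is connected, the coefficients of $L$ are locally Lipschitz and $k$ is locally bounded. For convex problems in our class, Mahmudov's conditions are necessary and sufficient under an interior point condition, but are not necessary in general.

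*Keywords:* Elliptic differential inclusion; Dirichlet problem; Locally adjoint mapping; Euler–Lagrange inclusion; Unique continuation; Necessary and sufficient conditions

## 1. Introduction

This paper concerns optimal control problems whose state obeys an inclusion $Lu\in F(u,x)$ with a second order elliptic operator $L$. Such problems include the control of stationary diffusion processes in which the admissible sources depend on the state.

Mahmudov [13] derived necessary and sufficient conditions for discrete versions of these problems. A formal passage to the limit led him to an Euler–Lagrange inclusion and a maximum condition, which he proved sufficient for the convex continuous problem [13, Theorems 5.1 and 6.1]. Gradient dependence and other boundary conditions were later treated by the same scheme [14,15]. The introduction of [13] states, without proof, that the sufficient conditions are also necessary. We determine in what form this is true, for nonconvex as well as convex problems.

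Section 2 contains the definitions, two finite-dimensional lemmas, the problem and Hypotheses (H1)–(H3).

In Section 3 we prove necessary conditions for Lipschitz systems, with a cost multiplier $\lambda\in\{0,1\}$ and a convex hull in the adjoint inclusion. For ordinary differential inclusions, conditions of this form are due to Mordukhovich [16], Ioffe [10], Vinter and Zheng [20] and Clarke [4]. Integrability of the Lipschitz modulus, which is the usual hypothesis there, is replaced here by form-boundedness and Gårding's inequality. The proof combines Ekeland's principle with diffuse variations, as is customary for controlled equations [12].

Section 4 contains the main result. For a scalar state, under mild local regularity of $L$ and of the modulus, the convex hull can be omitted. Thus the adjoint inclusion of [13, Theorem 6.1], read with limiting normals and a cost multiplier, is necessary for nonconvex Lipschitz problems. A direct passage to weak limits does not give this, because weak limits convexify.

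The closest results we know concern special structures. Conditions finer than Clarke's were obtained for equations with piecewise smooth nonlinearities in [3,17]. Harder and Wachsmuth [8] obtained pointwise nonconvex multiplier rules for a class of complementarity constraints in Lebesgue spaces. Combining multipliers that belong to different directions is an idea of [7,8], and [7] uses a topological theorem for this purpose in finite dimensions. Our data need not have directional derivatives, and the state inclusion need not be well posed. Unique continuation was used to exclude degenerate multipliers of smooth problems by Bonnans and Casas [2] and Vexler [19], and it plays a related part here.

In Section 5 we obtain necessary and sufficient conditions for convex problems. An example shows that the conditions of [13] can fail at the solution of a smooth convex problem.

Section 6 shows that two restrictions are sharp. For the Laplacian, the theorem of Section 3 fails for every form-bounded modulus that violates Gårding's inequality. The theorem of Section 4 fails for every $m\ge2$.

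Throughout, optimality refers to generalized solutions, a class discussed at the end of [13]. The adjoint function is also a generalized solution.

## 2. Auxiliary concepts and problem statement

We write $\hat\partial\theta$ and $\partial\theta$ for the Fréchet and limiting subdifferentials, and $N_A$ for the limiting normal cone [18]. For locally Lipschitz $\theta$, the mapping $\partial\theta$ has closed graph and nonempty compact values, and

$$\limsup_{t\downarrow0}\frac{\theta(u+ty)-\theta(u)}t\le\max_{q\in\partial\theta(u)}q\cdot y.\tag{2.1}$$

We also use the sum rule $\partial(\theta+\iota_A)\subset\partial\theta+N_A$, where $\iota_A$ is the indicator of a closed set.

A multivalued mapping $F$ from $\mathbb R^m$ to $\mathbb R^m$ is *$k$-Lipschitz* if its values are nonempty and closed and $F(u)\subset F(u')+k|u-u'|\mathbb B$ for all $u,u'$. Here $\mathbb B$ is the closed unit ball. The values may be unbounded and nonconvex. Put
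$$M(u,v^*)=\sup\{v\cdot v^*:v\in F(u)\}.$$

**Definition 2.1.** The *locally adjoint mapping* (LAM) to $F$ at $(u,v)\in\operatorname{gph}F$ is
$$F^*(v^*,(u,v))=\{u^*:(-u^*,v^*)\in N_{\operatorname{gph}F}(u,v)\}.$$

This is Mordukhovich's coderivative with the signs of [13]. For a convex graph it agrees with [13, Definition 2.1]. It is positively homogeneous in $v^*$ and has closed graph in all its arguments. If $F$ is $k$-Lipschitz, then

$$|u^*|\le k|v^*|\quad\text{for }u^*\in F^*(v^*,(u,v)).\tag{2.2}$$

**Lemma 2.1.** *Let $F$ be $k$-Lipschitz, $v\in F(u)$ and $k,\delta>0$. Let $\phi$ be $\delta$-Lipschitz near $v$, with $\phi(v)=0$ and $p\cdot(v'-v)\le\phi(v')$ for all $v'\in F(u)$. Fix $y\in\mathbb R^m$, and for $N\ge1$ and small $t>0$ put*
$$\mu_N(t)=\min\{\phi(v')-p\cdot(v'-v):\ v'\in F(u+ty),\ |v'-v|\le Nkt|y|\}.$$
*Then for all large $N$,*
$$\limsup_{t\downarrow0}\frac{\mu_N(t)}t\le\max\{-q\cdot y:\ q\in F^*(p',(u,v)),\ |p'-p|\le2\delta\}.$$

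**Proof.** Let $\phi$ be $\delta$-Lipschitz on $v+2\rho\mathbb B$. Put $l=k(|p|+2\delta)$ and
$$h(v')=\phi(v')-p\cdot(v'-v)+\delta|v'-v|,$$
$$\theta(z)=\min\{h(v'):v'\in F(u+z),\ |v'-v|\le\rho\}.$$
Then $\theta(0)=0$. For $k|z|\le\rho$, the Lipschitz property gives $\theta(z)\le l|z|$, and $h(v')\ge\delta|v'-v|-l|z|$ for every competitor $v'$. Hence minimizers satisfy $|v'-v|\le2l|z|/\delta$. It follows that $\theta$ is $l$-Lipschitz near $0$, and that $\mu_N(t)\le\theta(ty)$ for large $N$ and small $t$.

Let $z$ be small, $\zeta\in\hat\partial\theta(z)$, and let $v'$ be a minimizer for $\theta(z)$. Then $(\zeta,0)$ is a Fréchet subgradient of $h+\iota_{\operatorname{gph}F}$ at $(u+z,v')$. By the sum rule, $-\zeta\in F^*(p',(u+z,v'))$ for some $p'$ with $|p'-p|\le2\delta$. Passing to the limit gives the same statement at $(u,v)$ for every $\zeta\in\partial\theta(0)$. Now apply (2.1). $\square$

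The next elementary fact is special to one variable.

**Lemma 2.2.** *Let $\theta:\mathbb R\to\mathbb R$ be Lipschitz near $0$, with $\theta(0)=0$. Put*
$$D_\pm=\limsup_{t\downarrow0}\frac{\theta(\pm t)}t,\qquad\overline q=D_+,\qquad\underline q=\min\{D_+,-D_-\}.$$
*Then $[\underline q,\overline q]\subset\partial\theta(0)$.*

**Proof.** If $-D_-<q<D_+$, then $\theta(y)-qy$ is positive at arbitrarily small points on both sides of $0$. So it has local minimizers in every neighborhood of $0$, and $q\in\partial\theta(0)$. Since $\partial\theta(0)$ is closed, it remains to treat $q=D_+$.

Put $\vartheta(t)=\theta(t)-D_+t$. There are positive $t_j\to0$ and $\varepsilon_j\to0$ with $\vartheta(t_j)\ge-\varepsilon_jt_j$ and $\vartheta(t_j/2)\le\varepsilon_jt_j$. The function
$$\vartheta(t)+12\varepsilon_j(t-t_j/2)^2/t_j$$
is at least $2\varepsilon_jt_j$ at both ends of $[0,t_j]$, so it has an interior minimizer. There $\vartheta$ has a Fréchet subgradient of modulus at most $12\varepsilon_j$. Thus $0\in\partial\vartheta(0)$. $\square$

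Let $G\subset\mathbb R^n$ be bounded and open. Let $V=H^1_0(G;\mathbb R^m)$, with norm $\|z\|=\|\nabla z\|_2$, and let $\|\cdot\|_*$ be the norm of $V^*$. The operator
$$Lu=\sum_{i,j}\partial_i(a_{ij}\partial_ju)+\sum_ib_i\partial_iu+cu$$
is uniformly elliptic, has bounded measurable coefficients and acts componentwise. Its adjoint is $L^*:V\to V^*$. Given a measurable function $k\ge1$, put
$$X=L^2(G,k\,dx),\qquad Y=L^2(G,k^{-1}dx).$$
For $\alpha\in H^1(G;\mathbb R^m)$ we consider the problem

$$\begin{aligned}&\text{minimize}&&J(u)=\int_Gg(u(x),x)\,dx\\&\text{subject to}&&u\in\alpha+V,\quad Lu\in Y,\quad Lu(x)\in F(u(x),x)\ \text{ a.e.}\end{aligned}\tag{P}$$

Problem $(P_C)$ of [13] corresponds to $n=2$, $L=\Delta$, and problem $(P_M)$ to $m=1$. A feasible $\tilde u$ is a *local minimizer* if $J(u)\ge J(\tilde u)$ for all feasible $u$ with $\|u-\tilde u\|+\|Lu-L\tilde u\|_Y$ sufficiently small.

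**Hypothesis (H1).** There are $C_0,\gamma>0$ and $\omega\ge0$ such that, for all $z\in V$,

$$\int_Gk|z|^2\le C_0\|z\|^2,\tag{2.3}$$

$$\langle-Lz,z\rangle-\int_Gk|z|^2\ge\gamma\|z\|^2-\omega\|z\|_2^2.\tag{2.4}$$

This holds for every bounded $k$, however large, and for every $k\in L^{n/2}$ if $n\ge3$. By (2.3), $k$ is locally integrable, $V$ is densely embedded in $X$, and $Y$ is embedded in $V^*$.

**Hypothesis (H2).** $F$ and $g$ are measurable in $x$, the mapping $F(\cdot,x)$ is $k(x)$-Lipschitz, and $g(\alpha(\cdot),\cdot)\in L^1$. For some $k_0\in Y$ and $C\ge0$,
$$|g(u,x)-g(u',x)|\le\big(k_0(x)+Ck(x)(|u-\alpha(x)|+|u'-\alpha(x)|)\big)|u-u'|.$$

In particular, $J$ is Lipschitz on bounded subsets of $\alpha+V$.

**Hypothesis (H3).** There is a connected open set $G'\subset G$ with $|G\setminus G'|=0$ on which $a_{ij}$ and $b_i$ are locally Lipschitz and $k$ is locally bounded.

The operators of [13] satisfy (H3) when $G$ is connected and $k$ is locally bounded. We use two classical consequences of (H3) for a scalar function $z\in V$.

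- **(U)** If $|Lz|\le k|z|$ or $|L^*z|\le k|z|$, and $z$ vanishes on a set of positive measure, then $z=0$. Indeed, a nonzero solution vanishes only to finite order in $G'$ [1], and its zero set is then null [9].
- **(R)** If $Lz\in L^2_{\rm loc}(G')$, then $z\in H^2_{\rm loc}(G')$, and hence $Lz=0$ a.e. on $\{z=0\}$ [6, Theorem 8.8 and Lemma 7.7].

Normal cones and subdifferentials along measurable functions depend measurably on $x$ [18, Theorems 14.26 and 14.56]. Nearest points and pointwise minimizers are always chosen measurably.

Finally, for $s\in[0,1]$ there are unions of thin strips $A^i\subset G$ with $\chi_{A^i}\to s$ weakly$^*$ in $L^\infty$. They satisfy

$$\|(\chi_{A^i}-s)w\|_*\to0\quad\text{for every }w\in Y.\tag{2.5}$$

For $w\in L^2$ this follows from compactness of the embedding $L^2\subset V^*$, and for $w\in Y$ by density. Replacing $v$ by $v'$ on $A^i$ will be called *mixing $v$ with $v'$ in proportion $s$*.

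## 3. Necessary conditions for nonconvex differential inclusions of elliptic type

**Theorem 3.1.** *Assume (H1) and (H2), and let $\tilde u$ be a local minimizer of (P). Then there are $\lambda\in\{0,1\}$ and $u^*\in V$, not both zero, such that $L^*u^*\in Y$ and, a.e. in $G$,*

(i) $L^*u^*\in\operatorname{co}\big[F^*(u^*,(\tilde u,L\tilde u),x)-\lambda\,\partial g(\tilde u,x)\big]$,

(ii) $u^*\cdot L\tilde u=M(\tilde u,u^*,x)$.

A nonzero $u^*\in V$ satisfying (i) and (ii) with $\lambda=0$ is called an *abnormal adjoint function*. By homogeneity, it suffices to find a nonzero pair with $\lambda\ge0$.

In the proofs of Sections 3 and 4 we translate the data so that
$$\tilde u=\alpha=0,\qquad0\in F(0,x),\qquad g(0,x)=0.$$
This preserves (H2), with a new $k_0$. We abbreviate $F^*(p,(0,0),x)$ to $F^*(p)$.

Let $Z$ be the set of pairs $z=(u,v)\in V\times Y$ with $v\in F(u,x)$ a.e. Put
$$e(z)=Lu-v,\qquad\Gamma(v)=(k^{-1/2}v,\ k^{-1}|v|^2),$$
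$$d(z,z')=\|u-u'\|+\int_G|\Gamma(v)-\Gamma(v')|.$$
By Vitali's theorem, $d$-convergence is convergence in $V\times Y$. Passing to a.e. convergent subsequences shows that $(Z,d)$ is complete. For $r\in\mathbb R$ define the continuous function
$$\Theta_r(z)=\big[((J(u)-r)^+)^2+\|e(z)\|_*^2\big]^{1/2}.$$
Where it is positive, it is a Fréchet differentiable function of $(J,e)\in\mathbb R\times V^*$. Its derivative $(\lambda,p)\in[0,1]\times V$ satisfies $\lambda^2+\|p\|^2=1$, and $\lambda=0$ if $J(u)\le r$.

**Lemma 3.1.** *Let $z_j=(u_j,v_j)\to0$ in $Z$ and $\varepsilon_j\downarrow0$. Suppose that $\Theta_{r_j}(z_j)>0$ and that $z_j$ minimizes $\Theta_{r_j}+\varepsilon_jd(\cdot,z_j)$. Let $(\lambda_j,p_j)$ be the corresponding derivatives. Then, for a.e. $x$,*

$$p_j\cdot(v-v_j)\le\varepsilon_j|\Gamma(v)-\Gamma(v_j)|\quad\text{for all }v\in F(u_j,x).\tag{3.1}$$

*Moreover, a subsequence of $(\lambda_j,p_j)$ converges weakly to a nonzero pair $(\lambda,p)$ satisfying (i) and (ii).*

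**Proof.** Let $(u_j,v)\in Z$. Mix $v_j$ with $v$ in proportion $s$, and use the minimality of $z_j$ and (2.5). Dividing by $s$ and letting $s\downarrow0$, we get
$$\int_Gp_j\cdot(v-v_j)\le\varepsilon_j\int_G|\Gamma(v)-\Gamma(v_j)|.$$
Measurable selection now gives (3.1).

For fixed $x$, the function $\phi=\varepsilon_j|\Gamma(\cdot)-\Gamma(v_j)|$ is Lipschitz near $v_j(x)$ with constant
$$\delta_j=2\varepsilon_j(k^{-1/2}+k^{-1}|v_j|).$$
Note that $\delta_j\to0$ in $X$. Fix $y\in V$ and $N\ge1$. Let $v^t(x)$ attain the minimum $\mu_N(t,x)$ of Lemma 2.1 for the data $u_j,v_j,p_j,\phi,y$ at $x$. Then $\|v^t-v_j\|_Y\le Nt\|y\|_X$. Comparing $z_j$ with $(u_j+ty,v^t)$ gives
$$o(t)\le t\langle Ly,p_j\rangle+t\varepsilon_j\|y\|+\int_G\big[\lambda_j(g(u_j+ty,x)-g(u_j,x))+\mu_N(t,x)\big].$$

Taking the point nearest to $v_j$ as a competitor, we find for $t\le1$ the integrable majorant
$$\mu_N(t,x)/t\le k(|p_j|+\delta_j+\varepsilon_j|y|)|y|.$$
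The difference quotients of $g$ are dominated by (H2). Divide by $t$, apply Fatou's lemma as $t\downarrow0$, and then let $N\to\infty$ by monotone convergence. Lemma 2.1 and (2.1) yield

$$-\langle L^*p_j,y\rangle\le\varepsilon_j\|y\|+\int_G\sigma_j(y(x),x)\,dx,\tag{3.2}$$

where
$$\sigma_j(y,x)=\max\{-q\cdot y:\ q\in F^*(p',(u_j,v_j),x)-\lambda_j\partial g(u_j,x),\ |p'-p_j|\le2\delta_j\}.$$
By (2.2) and (H2),

$$|\sigma_j(y,x)|\le\big(k|p_j|+2k\delta_j+\lambda_j(k_0+2Ck|u_j|)\big)|y|.\tag{3.3}$$

Pass to a subsequence such that $\lambda_j\to\lambda$, $p_j\rightharpoonup p$ in $V$, and $(p_j,u_j,v_j,\delta_j)\to(p,0,0,0)$ a.e. Every point of $F(0,x)$ is a limit of points of $F(u_j,x)$, so (3.1) implies (ii).

By closedness of the graphs, $\limsup\sigma_j\le\sigma$, where
$$\sigma(y,x)=\max\{-q\cdot y:q\in F^*(p)-\lambda\partial g(0,x)\}.$$
The factor in (3.3) is bounded in $Y$, so the integrands in (3.2) are uniformly integrable for fixed $y$. Hence
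$$-\langle L^*p,y\rangle\le\int_G\sigma(y(x),x)\,dx\quad\text{for all }y\in V.$$
The right side is continuous on $X$. Therefore $L^*p\in Y$, and the inequality extends to all $y\in X$. Take $y=\chi_Ay_0$, with $y_0\in\mathbb Q^m$ and $k$ bounded on $A$. We obtain $-L^*p\cdot y_0\le\sigma(y_0,x)$ a.e., which is (i).

If $\lambda=0$, then $\|p_j\|\to1$. With $y=p_j$, (3.2) and (3.3) give
$$\langle-Lp_j,p_j\rangle\le\int_Gk|p_j|^2+o(1).$$
By (2.4) and Rellich's theorem, $\omega\|p\|_2^2\ge\gamma$. Thus $p\ne0$. $\square$

**Proof of Theorem 3.1.** Let $\varepsilon_j=1/j$ and $r_j=-\varepsilon_j^2$, so that $\Theta_{r_j}(0)=\varepsilon_j^2$. Ekeland's principle [5] gives $z_j$ with $d(z_j,0)\le\varepsilon_j$ that minimizes $\Theta_{r_j}+\varepsilon_jd(\cdot,z_j)$. Local optimality implies $\Theta_{r_j}(z_j)>0$ for large $j$. Apply Lemma 3.1. $\square$

**Remark 3.1.** The proof uses only that $L:V\to V^*$ is bounded, linear and satisfies (H1). So it also applies to $L^*$. If (2.4) holds with $\omega=0$, then by (2.2) there is no abnormal adjoint function.

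## 4. The Euler–Lagrange inclusion without convexification

**Theorem 4.1.** *Let $m=1$, assume (H1) and (H2), and let $\tilde u$ be a local minimizer of (P). Suppose that (H3) holds, or that there is no abnormal adjoint function. Then there are $\lambda\in\{0,1\}$ and $u^*\in V$, not both zero, such that $L^*u^*\in Y$, condition (ii) holds, and*

$$L^*u^*\in F^*(u^*,(\tilde u,L\tilde u),x)-\lambda\,\partial g(\tilde u,x)\quad\text{a.e. in }G.\tag{4.1}$$

We keep the normalization of Section 3 and choose a set $\Omega\subset G$ and a selection $w^0$ of $F(0,\cdot)$ as follows.

- If $F(0,x)=\{0\}$ a.e., put $\Omega=\emptyset$ and $w^0=0$.
- Otherwise choose $|\Omega|>0$ and $w^0=0$ off $\Omega$, in such a way that on $\Omega$ the function $w^0$ has constant sign and $k$, $|w^0|$, $1/|w^0|$ are bounded.

For $u\in V$, let $w^u(x)$ be a point of $F(u(x),x)$ nearest to $w^0(x)$. Then $|w^u-w^0|\le k|u|$.

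**Lemma 4.1.** *At least one of the following holds.*

(A) *There is an abnormal adjoint function vanishing a.e. on $\Omega$.*

(B) *There are $\kappa>0$ and $\delta\in(0,1)$ such that*
$$\max\{J(u),-s\}+\kappa\|Lu-(1-s)v-sw^u\|_*\ge0$$
*whenever $(u,v)\in Z$, $\|u\|<\delta$, $\|v\|_Y<\delta$ and $0<s<\delta$.*

**Proof.** Suppose (B) fails. Let $(\bar u_j,v_j^0,s_j)$ violate it for $\kappa=j$, $\delta=1/j$. Mix $v_j^0$ with $w^{\bar u_j}$ in proportion $s_j$, on a set $A_j$, and call the result $\bar v_j$. By (2.5), the mixing can be taken so fine that $\bar z_j=(\bar u_j,\bar v_j)\to0$ in $Z$ and
$$j\|e(\bar z_j)\|_*<\min\{-J(\bar u_j),s_j\},\qquad\|(\chi_{A_j}-s_j)\chi_\Omega\|_*\le s_j/j.$$
The last inequality implies

$$\frac1{s_j}\int_{\Omega\cap A_j}\zeta_j-\int_\Omega\zeta_j\to0\quad\text{for every bounded sequence }\zeta_j\text{ in }V.\tag{4.2}$$

Apply Ekeland's principle to $\Theta_0$, starting from $\bar z_j$, with $\varepsilon_j=j^{-1/2}$. Since $\Theta_0(\bar z_j)=\|e(\bar z_j)\|_*$, we obtain a minimizer $z_j=(u_j,v_j)$ of $\Theta_0+\varepsilon_jd(\cdot,z_j)$ with

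$$d(z_j,\bar z_j)\le j^{-1/2}\min\{-J(\bar u_j),s_j\}.\tag{4.3}$$

As $J$ is Lipschitz near $0$, we have $J(u_j)<0$ for large $j$. Local optimality then gives $e(z_j)\ne0$. Lemma 3.1 applies with $\lambda_j=0$. Along a subsequence, $p_j$ converges weakly to an abnormal adjoint function $p$.

It remains to show that $p=0$ on $\Omega$. Suppose $w^0\ge\beta>0$ on $\Omega$, the negative case being symmetric. Put
$$h_j=|v_j-\bar v_j|+k|\bar u_j|+k|u_j|.$$
By (4.3), and by (4.2) applied to $|\bar u_j|+|u_j|$, we have $\int_{\Omega\cap A_j}h_j=o(s_j)$. Thus $h_j\le\beta/2$ on $\Omega\cap A_j$ outside a set of measure $o(s_j)$.

At a point of $\Omega\cap A_j$ where $h_j\le\beta/2$, choose $v\in F(u_j,x)$ with $|v|\le k|u_j|$. Then $v_j-v\ge w^0-h_j\ge\beta/2$, and $v,v_j$ are bounded uniformly in $x$ and $j$. So (3.1) gives $p_j^-\le C_1\varepsilon_j$ there, where $p_j^-=\max\{-p_j,0\}$ and $C_1$ is a constant. The functions
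$$\zeta_j=\min\{(p_j^--C_1\varepsilon_j)^+,1\}$$
are bounded in $V$ and satisfy $\int_{\Omega\cap A_j}\zeta_j=o(s_j)$. By (4.2), $\int_\Omega\min\{p^-,1\}=0$, so $p\ge0$ on $\Omega$. Condition (ii) gives $pw^0\le0$. Hence $p=0$ on $\Omega$. $\square$

**Lemma 4.2.** *If (B) holds, then the conclusion of Theorem 4.1 holds.*

**Proof.** Let $\Lambda$ be the set of $(\lambda,p)\in[0,1]\times V$ such that
$$\|p\|\le\kappa,\qquad M(0,p(x),x)=0\ \text{ a.e.},\qquad\lambda-\int_Gpw^0\ge1.$$
It is bounded, closed and convex, and does not contain the origin. Its elements satisfy (ii). For $t>0$ and $y\in V$, put
$$\Psi_t(y;\lambda,p)=\langle Ly,p\rangle+\frac1t\int_G\big[\lambda g(ty,x)-M(ty,p,x)\big]dx.$$
For $(\lambda,p)\in\Lambda$ this is finite, continuous in $y$ and concave in $(\lambda,p)$. Fix $\eta>0$ and a finite-dimensional subspace $E\subset V$, with closed unit ball $B_E$.

*Step 1. For all sufficiently small $t$, each $y\in B_E$ admits $(\lambda,p)\in\Lambda$ with $\Psi_t(y;\lambda,p)>-\eta$.*

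Suppose this fails for $t_j\downarrow0$ and $y_j\to y$ in $B_E$. Put $u_j=t_jy_j$. For large $j$, let $W_j$ be the closure in $V^*$ of the nonempty set
$$\{v:(u_j,v)\in Z,\ \|v\|_Y<\delta\}.$$
Sufficiently fine mixtures of two elements of this set remain in it, so $W_j$ is convex by (2.5). Hence
$$\{(Lu_j-(1-s)v-sw^{u_j},\ J(u_j),\ -s):\ v\in W_j,\ 0<s<\delta\}$$
is convex. By (B), it is disjoint from the open convex cone
$$\{(e,r_1,r_2):\max\{r_1,r_2\}+\kappa\|e\|_*<0\}.$$
Separation gives $\lambda_j\in[0,1]$ and $p_j\in V$ with $\|p_j\|\le\kappa$ such that

$$\lambda_jJ(u_j)-(1-\lambda_j)s+\langle Lu_j-(1-s)v-sw^{u_j},p_j\rangle\ge0\tag{4.4}$$

for $v\in W_j$ and $0\le s<\delta$. We may assume that $\lambda_j\to\lambda$, and that $p_j\to p$ weakly in $V$ and a.e.

Let $(0,v)\in Z$ with $\|v\|_Y<\delta$. Approximating $v$ by nearest points of $F(u_j,x)$, we obtain from (4.4)
$$(1-\lambda)s+\int_Gp\,((1-s)v+sw^0)\le0.$$
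Taking $s=0$ and $v$ supported on small sets gives $M(0,p,x)=0$ a.e. Taking $v=0$ and $s>0$ gives $\lambda-\int pw^0\ge1$. Thus $(\lambda,p)\in\Lambda$.

Choose $v_j(x)\in F(u_j,x)$ as the largest point where $p>0$, the smallest point where $p<0$, and a point nearest to $0$ where $p=0$. Since $M(0,p,x)=0$, these points exist and satisfy
$$|v_j|\le k|u_j|,\qquad pv_j=M(u_j,p,x).$$
Insert $v_j$ and $s=0$ in (4.4), and divide by $t_j$:
$$0\le\Psi_{t_j}(y_j;\lambda,p)+O(|\lambda_j-\lambda|)+|\langle Ly_j,p_j-p\rangle|+\int_Gk|y_j||p_j-p|.$$
The last three terms tend to zero, because $y_j$ converges strongly and $|p_j-p|\rightharpoonup0$ in $X$. This contradicts the choice of $t_j,y_j$.

*Step 2. A linear upper estimate for $\Psi_t$.*

Put $\theta_0=g$. Put $\theta_\pm(u,x)=-M(u,\pm1,x)$ at those $x$ where $M(0,\pm1,x)=0$, and $\theta_\pm=0$ elsewhere. The functions $\theta_\pm(\cdot,x)$ are $k(x)$-Lipschitz, and on $\Lambda$
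$$\lambda g(u,x)-M(u,p,x)=\lambda\theta_0(u,x)+p^+\theta_+(u,x)+p^-\theta_-(u,x).$$

Suppose $M(0,\pm1,x)=0$ and $q\in\hat\partial\theta_\pm(u,x)$. Directly from the definitions, $(q,\pm1)$ is a Fréchet normal to $\operatorname{gph}F(\cdot,x)$ at $(u,\pm M(u,\pm1,x))$. This point tends to $(0,0)$ as $u\to0$. Hence $-\partial\theta_\pm(0,x)\subset F^*(\pm1)$.

For $i\in\{0,+,-\}$, let $[\underline q_i(x),\overline q_i(x)]$ be the interval of Lemma 2.2 for $\theta_i(\cdot,x)$. For measurable $\tau:G\to[0,1]$, put
$$q_i^\tau=(1-\tau)\underline q_i+\tau\overline q_i,\qquad Q(\lambda,p,\tau)=\lambda q_0^\tau+p^+q_+^\tau+p^-q_-^\tau\in Y.$$
By Lemma 2.2, for every $(\lambda,p)\in\Lambda$ and every $\tau$,

$$-Q(\lambda,p,\tau)\in F^*(p)-\lambda\,\partial g(0,x)\quad\text{a.e.}\tag{4.5}$$

It therefore suffices to solve $L^*p+Q(\lambda,p,\tau)=0$ with $(\lambda,p)\in\Lambda$.

Let $\tau_t(y)=\min\{y^+/t,1\}$. We claim that, for all small $t$,

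$$\Psi_t(y;\lambda,p)\le\langle L^*p+Q(\lambda,p,\tau_t(y)),y\rangle+\eta\quad\text{on }B_E\times\Lambda.\tag{4.6}$$

Let $t_j\downarrow0$ and $y_j\to y$ in $B_E$, with $t_j\le1$. Since $E$ is finite-dimensional, $y_j\to y$ a.e., and $|y_j|\le\bar y$ for some $\bar y\in X$. Put
$$R_{ij}=\big[t_j^{-1}\theta_i(t_jy_j,x)-q_i^{\tau_{t_j}(y_j)}y_j\big]^+.$$
Where $y>0$, the coefficient of $y_j$ is eventually $\overline q_i$. Where $y<0$, it is eventually $\underline q_i$. In both cases $R_{ij}\to0$ by the definition of these numbers. Where $y=0$, the same follows from the Lipschitz bounds. Moreover,
$$R_{\pm j}\le2k\bar y,\qquad R_{0j}\le(2k_0+Ck\bar y)\bar y.$$
So $R_{\pm j}\to0$ in $Y$ and $R_{0j}\to0$ in $L^1$. As $\Lambda$ is bounded and $B_E$ is compact, (4.6) follows.

*Step 3. A fixed point argument.*

Fix $t$ for which Step 1 and (4.6) hold. The strict inequality of Step 1 persists in a neighborhood of each $y$. A finite partition of unity and the concavity of $\Psi_t$ give a continuous map $y\mapsto(\lambda_y,p_y)$ from $B_E$ to $\Lambda$ with $\Psi_t(y;\lambda_y,p_y)>-\eta$. Put
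$$T(y)=L^*p_y+Q(\lambda_y,p_y,\tau_t(y)).$$
Then $T:B_E\to V^*$ is continuous, and $\langle T(y),y\rangle\ge-2\eta$ by (4.6).

Identify $T(y)|_E$ with an element of $E$, and apply Brouwer's theorem to $y\mapsto\operatorname{proj}_{B_E}(y-T(y)|_E)$. A fixed point $y_0$ satisfies
$$\langle T(y_0),y\rangle\ge\langle T(y_0),y_0\rangle\ge-2\eta\quad\text{for all }y\in B_E.$$
Thus the restriction of $T(y_0)$ to $E$ has norm at most $2\eta$.

Now take $\eta=1/j$ and increasing subspaces $E_j$ with dense union. We obtain $(\lambda_j,p_j)\in\Lambda$ and $\tau_j$ such that
$$\langle L^*p_j+Q(\lambda_j,p_j,\tau_j),y\rangle\to0\quad\text{for }y\in\textstyle\bigcup_jE_j.$$
Along a subsequence, $(\lambda_j,p_j)\rightharpoonup(\lambda,p)\in\Lambda$, $p_j\to p$ a.e., and $\tau_j\to\tau$ weakly$^*$ with $0\le\tau\le1$. Since $\int_Gk|p_j^\pm-p^\pm||y|\to0$, the limit equation is $L^*p+Q(\lambda,p,\tau)=0$. By (4.5), this gives (4.1), after division by $\lambda$ if $\lambda>0$. $\square$

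It remains to treat the case $F(0,x)=\{0\}$. Here we apply Theorem 3.1 to the adjoint inclusion itself.

**Lemma 4.3.** *Assume (H3), and let $F(0,x)=\{0\}$ a.e. If there is an abnormal adjoint function, then there is one satisfying $L^*p\in F^*(p)$ a.e.*

**Proof.** Condition (ii) now holds for every $p$. The inclusion $-\partial\theta_\pm(0,x)\subset F^*(\pm1)$ from Step 2 does not use (B). It shows that $F^*(s)$ is nonempty for all $s\in\mathbb R$, and this set is compact. Write
$$\operatorname{co}F^*(s)=[f_0(s,x),f_1(s,x)].$$
Both endpoints belong to $F^*(s)$. They are positively homogeneous in $s$, and hence $k(x)$-Lipschitz by (2.2).

Let $p_0$ be the given abnormal adjoint function. Take a continuous function $\phi_0$ of one variable that has no finite approximate derivative at any point [11]. Put $\phi(x)=\phi_0(x_1)+Np_0(x)$, with $N$ so large that $\int\phi p_0>0$. Functions in $V$ are absolutely continuous on almost every line parallel to the $x_1$-axis. By Fubini's theorem, $\phi$ therefore agrees with no element of $V$ on a set of positive measure.

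Consider the problem
$$\text{minimize }\int_G\big(\tfrac12p^2-\phi p\big)\quad\text{subject to }p\in V,\quad L^*p\in[f_0(p,x),f_1(p,x)].$$
Feasible functions satisfy $|L^*p|\le k|p|$, and so $\gamma\|p\|^2\le\omega\|p\|_2^2$. A minimizing sequence $p_j$ is thus bounded in $V$. Let $p_j\to p$ weakly and a.e. Then $L^*p_j\rightharpoonup L^*p$ and $f_i(p_j,\cdot)\rightharpoonup f_i(p,\cdot)$ in $Y$. Hence $p$ is feasible and optimal. Small positive multiples of $p_0$ are feasible with negative cost, so $p\ne0$.

Let $\Omega_0=\{f_0(p,x)<L^*p<f_1(p,x)\}$. Theorem 3.1 and Remark 3.1 give a nonzero pair $(\lambda',y)\in\{0,1\}\times V$ with
$$|Ly+\lambda'(p-\phi)|\le k|y|\ \text{ a.e.},\qquad y=0\ \text{ a.e. on }\Omega_0.$$
The second relation comes from the maximum condition. By (R), $\lambda'(p-\phi)=0$ a.e. on $\Omega_0$.

If $|\Omega_0|>0$, the choice of $\phi$ forces $\lambda'=0$, and then (U) forces $y=0$. This is a contradiction. Hence $L^*p$ is an endpoint of the interval a.e., and so lies in $F^*(p)$. $\square$

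**Proof of Theorem 4.1.** If (B) holds, apply Lemma 4.2. Otherwise (A) holds. Then an abnormal adjoint function exists, so by assumption (H3) is in force. By (2.2) and (U), $|\Omega|=0$, that is, $F(0,x)=\{0\}$ a.e. Lemma 4.3 gives the conclusion with $\lambda=0$. $\square$

**Remark 4.1.** Inclusion (4.1) is strictly stronger than (i). For $F=[-1,1]$ and $g=-|u|$, the function $\tilde u=0$ is not a local minimizer. It satisfies (i) and (ii) with $\lambda=1$, $u^*=0$, but it is excluded by Theorem 4.1.

**Remark 4.2.** Let $k$ be constant, and suppose the Lipschitz conditions of (H2) hold only on the balls $\tilde u(x)+\rho\mathbb B$. Theorems 3.1 and 4.1 remain valid if $n\le3$, or if $F$ is uniformly bounded on these balls.

To see this, compose $F$ and $g$ with the projections onto the balls. For feasible solutions of the modified problem near $\tilde u$, the norm $\|L(u-\tilde u)\|_r$ is small for some $r\ge2$ with $r>n/2$. The estimate $\|z\|_\infty\le C(\|z\|_2+\|Lz\|_r)$ [6, Theorem 8.15] keeps these solutions in the balls. So $\tilde u$ is a local minimizer of the modified problem.

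## 5. Necessary and sufficient conditions for the convex problem

Problem (P) is *convex* if $\operatorname{gph}F(\cdot,x)$ and $g(\cdot,x)$ are convex. The convex hull in (i) is then redundant. For $\lambda=1$, conditions (i) and (ii) are those of [13, Theorems 5.1 and 6.1].

**Theorem 5.1.** *Let (P) be convex and satisfy (H1) and (H2). Assume one of the following:*

(a) *inequality (2.4) holds with $\omega=0$;*

(b) *some feasible $u_0$ satisfies $Lu_0\in\operatorname{int}F(u_0,x)$ a.e.;*

(c) *$m=1$, (H3) holds, and some feasible $u_0$ satisfies $Lu_0\in\operatorname{int}F(u_0,x)$ on a set of positive measure.*

*Then a feasible $\tilde u$ is optimal if and only if there is $u^*\in V$ satisfying (4.1) and (ii) with $\lambda=1$.*

**Proof.** By convexity, (4.1) implies that for a.e. $x$ and all $(u,v)\in\operatorname{gph}F(\cdot,x)$,

$$u^*\cdot(v-L\tilde u)-L^*u^*\cdot(u-\tilde u)\le\lambda\,(g(u,x)-g(\tilde u,x)).\tag{5.1}$$

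Along a feasible pair $(u,Lu)$ the left side has integral zero. For $\lambda=1$ this proves sufficiency, as in [13].

For necessity, by Theorem 3.1 it suffices to exclude $\lambda=0$. Case (a) is Remark 3.1. In the other cases, if $\lambda=0$, then (5.1) is an equality a.e. along $(u_0,Lu_0)$. So $Lu_0$ maximizes $u^*\cdot v$ over $F(u_0,x)$, and $u^*=0$ wherever $Lu_0$ is an interior point. This gives $u^*=0$, directly in case (b) and by (U) in case (c), a contradiction. $\square$

**Example 5.1.** Some qualification is needed. Let $G$ be a disc, $L=\Delta$, $m=1$ and $\alpha=0$. Let $\lambda_1$ be the first Dirichlet eigenvalue, with eigenfunction $\varphi_1>0$. Put
$$F(u)=\big[-\lambda_1u+\sqrt{1+u^2}-1,\ \infty\big),\qquad g(u)=u.$$
The problem is convex and satisfies (H1)–(H3). Testing the inclusion with $\varphi_1$ gives
$$\int_G(\sqrt{1+u^2}-1)\varphi_1\le0.$$
So $\tilde u=0$ is the only feasible solution, and is optimal.

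For $\lambda=1$, inclusion (4.1) requires $\Delta u^*+\lambda_1u^*=-1$. This has no solution in $V$, because $\int\varphi_1\ne0$. Thus the sufficient conditions of [13] are not necessary here. Theorem 4.1 holds with $\lambda=0$ and $u^*=-\varphi_1$.

## 6. Sharpness of the hypotheses

**Theorem 6.1.** *Let $L=\Delta$ and $\alpha=0$, and let $k\ge1$ satisfy (2.3). The conclusion of Theorem 3.1 holds for all $F,g$ satisfying (H2) and all local minimizers if and only if (2.4) holds for some $\gamma>0$, $\omega\ge0$.*

**Proof.** Only the "only if" part remains. Define a bounded self-adjoint operator $K$ on $V$ by $(Kz,z')_V=\int_Gk\,z\cdot z'$. Let $r$ be the maximum of its essential spectrum.

If $r<1$, then $K\le r'I+K_0$ with $r'<1$ and $K_0$ compact. For every $\varepsilon>0$ there is $\omega$ with $(K_0z,z)_V\le\varepsilon\|z\|^2+\omega\|z\|_2^2$, and (2.4) follows. So if (2.4) fails, then $r\ge1$.

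In that case put, for $0<t<1$,
$$W_t=k/r-t,\qquad T_t=-\Delta-W_t:V\to V^*.$$
Then $|W_t|\le k$. Under the Riesz isomorphism, $T_t$ is a compact perturbation of $I-K/r$, whose essential spectrum contains $0$. Hence $T_t$ is not invertible. The kernels of the $T_t$ for different $t$ are orthogonal in $L^2$. By separability we can fix $t$ such that $T_t$ is injective, and therefore not surjective.

Every element of $V^*$ has the form $-\Delta z=T_tz+W_tz$, with $W_tz\in Y$. Consequently some $f\in Y$ lies outside the range of $T_t$. Take
$$F(u,x)=\{-W_t(x)u\},\qquad g(u,x)=f(x)\cdot u.$$
Then (H2) holds, and $\tilde u=0$ is the only feasible solution. Condition (i) reads $T_tu^*=\lambda f$, which forces $\lambda=0$ and $u^*=0$. $\square$

**Remark 6.1.** Let $n\ge3$, $0\in G$ and $k=1+c|x|^{-2}$ with $c\ge0$. By Hardy's inequality and scaling, (2.3) always holds, while (2.4) holds for $L=\Delta$ exactly when $c<(n-2)^2/4$. This is therefore the exact threshold for Theorem 3.1 in this family.

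**Theorem 6.2.** *Let $m\ge2$, let $G$ be the unit ball of $\mathbb R^n$, and let $L=\Delta$, $\alpha=0$, $k=1$, $F\equiv\mathbb B$. There is a continuous $g$ satisfying (H2) such that $\tilde u=0$ is the unique global minimizer of (P), but no nonzero pair $(\lambda,u^*)$ satisfies (ii) and (4.1).*

**Proof.** Feasible functions satisfy $|\Delta u|\le1$. By Green's representation, $|\partial_1u|\le C_1$ for a constant $C_1$. For $j\ge1$ put
$$\beta_j(r)=\big(1-|\tfrac14\ln(1/r)-j|\big)^+,\qquad r_j=e^{-4(j+1)}.$$
Then $\beta_j=0$ on $[0,r_j]$, only consecutive $\beta_j$ overlap, and $\sum_j\beta_j(r)=1$ for small $r>0$. Let $\mathbf e_j$ be the first coordinate vector of $\mathbb R^m$ for odd $j$, and the second for even $j$.

Choose rapidly oscillating continuous trapezoidal waves $\rho_j:[-1,1]\to[-1,1]$ with two properties:

- $|\rho_j|=1$ outside a set of measure at most $2^{-j}$;
- $\rho_j$ has a primitive $P_j$ with $|P_j|\le2^{-j-2}r_j^2/C_1$.

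Define
$$h(r,x)=\sum_{j\ge1}\beta_j(r)\rho_j(x_1)\mathbf e_j,\qquad g(u,x)=h(|u|,x)\cdot u+|u|^2.$$
We have $|h|\le1$ and $|r\,\partial_rh|\le\sqrt2/4$. Hence $g$ is continuous and satisfies (H2).

The function $\psi_j(u)=\beta_j(|u|)\,\mathbf e_j\cdot u$ is 2-Lipschitz and vanishes for $|u|\le r_j$. For feasible $u$, integration by parts gives
$$\Big|\int_G\rho_j(x_1)\psi_j(u)\Big|=\Big|\int_GP_j(x_1)\,\partial_1[\psi_j(u)]\Big|\le2^{-j-1}r_j^2\,\big|\{|u|\ge r_j\}\big|\le2^{-j-1}\|u\|_2^2.$$
Summing over $j$, we get $J(u)\ge\frac12\|u\|_2^2$. Thus $0$ is the unique minimizer.

Condition (ii) at $\tilde u=0$ forces $u^*=0$, and hence $\lambda=1$. Inclusion (4.1) then requires $0\in\partial g(0,x)$ a.e.

By the Borel–Cantelli lemma, for a.e. $x$ we have $|\rho_j(x_1)|=1$ for all large $j$. For such $x$, orthogonality of consecutive $\mathbf e_j$ gives $|h(r,x)|\ge1/\sqrt2$ for small $r>0$. A Fréchet subgradient $\zeta$ of $g(\cdot,x)$ at a small $u\ne0$ satisfies
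$$|\zeta-h(|u|,x)-2u|\le\sqrt2/4,$$
and so $|\zeta|\ge\sqrt2/4-2|u|$. If $\zeta$ is a Fréchet subgradient at $0$, testing with $u$ of length $r$ opposite to $h(r,x)-\zeta$ shows that $h(r,x)\to\zeta$ as $r\downarrow0$. Then $|\zeta|\ge1/\sqrt2$. Therefore $0\notin\partial g(0,x)$ for a.e. $x$. $\square$

Consequently, under (H1)–(H3), the convex hull in Theorem 3.1 can be omitted for all problems (P) if and only if $m=1$.
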